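# How Sample Selection Bias Compounds: The Minimax Regret of Sequential Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that make a sequence of treatment decisions are often learned from studies whose participants do not represent the target population. For a single decision, Hatt, Tschernutter and Feuerriegel describe this by an unknown selection variable of bounded strength. We determine what such selection costs over $H$ decisions, when it acts once on each trajectory and the target population follows a Markov model. Let $\kappa$ bound the ratio of any two selection probabilities. For a sequentially randomized trial with $n=2^{\alpha H}$ subjects, we prove that the minimax regret on the target population converges to an explicit constant that depends only on $\kappa$ and $\lceil1/\alpha\rceil$, provided $1/\alpha$ is not an integer. The regret is thus a staircase with jumps at $n\approx2^H,2^{H/2},2^{H/3},\dots$. Its lowest step is $(\kappa-1)/(\kappa+1)$. With subexponential $n$ it tends to its maximal value $1$ for every $\kappa>1$, although polynomially many subjects suffice when $\kappa=1$. We also find the minimax regret up to constants at polynomial sample sizes, for known and for unknown behavior policies. The optimal learner minimizes a worst-case policy value, and a variant for finite state spaces runs in polynomial time.

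## 1 Introduction

The care of chronic diseases requires a sequence of decisions, each adapted to the patient's response so far [2]. Policies for such problems are learned from sequentially randomized trials [3] or from medical records. Re-weighting whole trajectories requires a sample that is exponential in the horizon $H$. A central achievement of off-policy learning is that a Markov model removes this curse of horizon [5, 6, 7].

These guarantees assume that the training data represent the target population. Enrollment, dropout and incomplete records all violate this assumption. Hatt et al. [1] model the violation by a selection variable that may depend on covariates, treatment and outcome, and they minimize a worst-case policy value. Their analysis covers one decision and gives no lower bound. With many decisions, two intuitions conflict. Each subject is selected only once, so the bias should not grow with $H$. Yet selection can distort every estimated transition, so the bias should accumulate.

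We show that the sample size decides between them. A learner assembles the trajectory of a new policy from pieces observed on different subjects, and each of these subjects was selected separately. A trial of size $n$ supplies pieces of length about $\log_2n$. We prove that the bias compounds once per piece, by an exact law, and that no learner can avoid it (Theorems 1–3). Arbitrarily weak selection therefore restores the curse of horizon, even with few states, a correct model and good coverage.

For coverage coefficient $C$, we further show that the minimax regret has order
$$\min\Big\{1,\ \ln\kappa\,\sqrt{\min\{C,\lceil H/\ln n\rceil\}}\Big\}.$$
If the behavior policy is unknown, $H$ replaces $\lceil H/\ln n\rceil$, and even unlimited data do not stop the compounding (Theorem 4). Finally, we turn the fractional program of [1] into a dynamic program over blocks of stages (Theorem 5).

## 2 Preliminaries

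We first fix the sequential model, then define the minimax regret, and then review earlier work.

### 2.1 Setup

A trajectory is $\tau=(X_1,T_1,\dots,X_H,T_H,X_{H+1})$, with states in a countable set $\mathcal X$ and treatments in $\{0,1\}$. The outcome $Y=y(\tau)\in[0,1]$ is a known function of the trajectory, and smaller values are better. A *model* $M$ consists of an initial law and Markov transition kernels, which may depend on the stage. Policies $\pi_t(a\mid x)$ are Markov unless stated otherwise.

We assume consistency and sequential ignorability in the target population. Running $\pi$ in $M$ then gives a law $P_M^\pi$ and a value $V_M(\pi)=\mathbb E_M^\pi[Y]$. The target model $M^*$ lies in a known class $\mathcal M$ of at most $K$ models, and $V_{\rm Target}=V_{M^*}$. The behavior policy $\pi^b$ gives both treatments positive probability, and it is known unless stated otherwise. We write $P_M^b$ for its trajectory law, and $d_t^\pi,d_t^b$ for the laws of $X_t$ in $M^*$.

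**Definition 1** (Coverage with $N$ blocks.) Cut the horizon at $1=t_1<\dots<t_{N+1}=H+1$. A path $(x_{t_j},a_{t_j},\dots,x_{t_{j+1}})$ of block $j$ has weight $w^\pi=\prod_{t_j\le t<t_{j+1}}\pi_t(a_t\mid x_t)/\pi^b_t(a_t\mid x_t)$. With $0/0=1$, set
$$C_N(\pi)=\min_{\text{cuts}}\ \max_{j,\ \text{paths}}\ \frac{d^\pi_{t_j}(x_{t_j})}{d^b_{t_j}(x_{t_j})}\,w^\pi .$$

Thus $C_1$ is the largest importance weight of a trajectory, and $C_H$ is the usual state–action coverage coefficient. In a *randomized trial*, meaning $\pi^b\equiv1/2$,
$$C_N(\pi)\le2^{\lceil H/N\rceil}C_H(\pi).\tag{1}$$

### 2.2 Problem Formulation

The target distribution is $\mathbb P=P^b_{M^*}$. We observe $n$ independent trajectories from $\mathbb P_{\rm Train}=\mathbb P(\cdot\mid S=1)$, where $S$ may depend on all of $\tau$. Following [1], we assume only that
$$l\le\frac{d\mathbb P}{d\mathbb P_{\rm Train}}(\tau)=\frac{\mathbb P(S=1)}{\mathbb P(S=1\mid\tau)}\le u\tag{2}$$
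for known $0<l\le1\le u$, and we put $\kappa=u/l$. Every training law that satisfies these bounds arises from some selection variable. The odds-ratio bound $\Gamma$ of [1], with $\mathbb P(S=1)=1/2$, corresponds to
$$l=\frac{\Gamma+1}{2\Gamma},\qquad u=\frac{\Gamma+1}2,\qquad\kappa=\Gamma.\tag{3}$$

The *minimax regret* in a randomized trial is
$$\mathrm{Reg}_n(H,C,K)=\sup_{\mathcal X,\,y,\,\mathcal M}\ \inf_{\hat\pi}\ \sup_{M^*,\,\mathbb P_{\rm Train}}\Big(\mathbb E\,V_{\rm Target}(\hat\pi)-\inf_\pi V_{\rm Target}(\pi)\Big).$$
Here $\hat\pi$ and $\pi$ may be randomized and history-dependent. The inner supremum runs over training laws that satisfy (2) and over models that have an optimal Markov policy with $C_H\le C$. We define $\mathrm{Reg}^{\rm unk}_n$ in the same way, except that each model in $\mathcal M$ carries its own behavior policy.

### 2.3 Related Work

**Off-policy learning.** Importance sampling [4] pays for $C_1$, whereas Markov methods [5, 6] and pessimistic model-based learning [7] pay for $C_H$. Yuan et al. [8] interpolate between the two kinds of estimators. Exponential lower bounds are known when only value functions are modeled correctly [9]. Ours hold with a correct transition model. Zhang et al. [10] study arbitrary corruption of a fraction of the data, rather than a bounded re-weighting of all of it.

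**External validity and sensitivity analysis.** Bounded selection probabilities were studied by Aronow and Lee [11]. The papers [1, 12] use them to learn single-stage policies, and Stoye [13] studies single-stage minimax regret under limited validity. Sequential sensitivity analyses typically bound the confounding or ambiguity at individual stages [14–17], so their assumptions fix how often the bias acts. Under (2), this number has to be derived, and it depends on $n$. Rates that are logarithmic in $n$ also occur in Gaussian estimation with data missing not at random [18, 19], where they come from Gaussian tails. We know of no earlier minimax result for sequential policy learning under (2).

**Borrowed tools.** The recursion in Definition 2 is that of Dong, Durfee and Rogers [20] for composing bounded-range mechanisms in differential privacy, with a different first step. Its square-root growth parallels advanced composition [21]. Our uncertainty set uses Yatracos-type tests [22], and one step in Appendix A.2 is a form of Hellinger subadditivity [23]. Section 4 combines the fractional programs of [1, 24] with robust dynamic programming [25].

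## 3 Generalizing Sequential Off-Policy Learning under Sample Selection Bias

Section 3.1 defines the cost of compounding the bias $N$ times, and Section 3.2 gives the learner. Section 3.3 shows that this cost is both attained and unavoidable. Section 3.4 treats small coverage coefficients and unknown behavior policies.

### 3.1 Compounding of Sample Selection Bias

If two target laws satisfy (2) for the same training law, their likelihood ratio lies in $[1/\kappa,\kappa]$. Conditioning on the state at the start of a later block rescales this interval, but its endpoints keep the ratio $\kappa^2$. The following constant is the largest total variation distance that $N$ such blocks can produce.

**Definition 2** (Compounded bias.) Let $G_0(z)=(1-z)_+$ for $z\ge0$, and let
$$G_{k+1}(z)=\sup\{\mathbb E\,G_k(z\xi):\ \xi>0,\ \mathbb E\xi=1,\ \sup\xi\le\kappa^2\inf\xi\},$$
$$B_N=\sup\{\mathbb E\,G_{N-1}(\xi):\ \mathbb E\xi=1,\ 1/\kappa\le\xi\le\kappa\}.$$

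For $\kappa=1$, all $B_N$ vanish.

**Proposition 1** (Growth of the compounded bias.) *Let $\kappa>1$ and $\delta=(\kappa-1)/(\kappa+1)$. The suprema above are attained by variables $\xi\in\{r,\kappa^2r\}$ with $r\in[\kappa^{-2},1]$, where $r=1/\kappa$ for $B_N$. Moreover, $\delta=B_1<B_2<\cdots$, $B_N\to1$, and*
$$\tfrac13\min\{1,\delta\sqrt N\}\le B_N\le\tfrac12\sqrt N\ln\kappa .$$

The proof is in Appendix A.1. Each step of the recursion is a maximization over one number. For example, $\kappa=4$ gives $B_1=3/5$ and $B_2=53/75$.

### 3.2 Learning Policies from a Worst-Case Value over Models

Fix a tolerance $\eta\in(0,1]$ and an error probability $\beta\in(0,1)$. Put
$$\kappa'=(1+\eta)^2\kappa,\qquad\varepsilon=\frac{2\ln(2K^2/\beta)}{\eta n}.$$
For $M,M'\in\mathcal M$, consider the event $\{\tau:P^b_{M'}(\tau)>\kappa'P^b_M(\tau)\}$, and let $\hat Q$ be the empirical law of the training data. The uncertainty set $\hat{\mathcal M}$ consists of the models $M$ such that, for each of these events $E$,
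$$P^b_M(E)\le u\big((1+\eta)\hat Q(E)+\varepsilon\big),\qquad\hat Q(E)\le\frac{1+\eta}{l}P^b_M(E)+\varepsilon.\tag{4}$$

**Definition 3** (Worst-case value over models.) Let $\overline V(\pi)=\max_{M\in\hat{\mathcal M}}V_M(\pi)$. The learner returns a policy $\hat\pi$ that minimizes $\overline V$, or any policy if $\hat{\mathcal M}$ is empty.

The learner needs no block length and no coverage coefficient.

### 3.3 Matching Guarantees for Generalizability

**Theorem 1** (Sequential generalization bound.) *With probability at least $1-\beta$, for all policies $\pi$ and all $N\le H$,*
$$V_{\rm Target}(\pi)\le\overline V(\pi)\le V_{\rm Target}(\pi)+B_N+6N\kappa^4\big(\eta+C_N(\pi)\,\varepsilon\big).\tag{5}$$
*If $\kappa\le e$, then on the same event, for an absolute constant $c$,*
$$\overline V(\pi)\le V_{\rm Target}(\pi)+c\sqrt{C_H(\pi)\big((\ln\kappa+\eta)^2+H\varepsilon\big)}.\tag{6}$$
*If each model carries its own behavior policy, (6) still holds, and (5) holds with $N=H+1$ and $C_{H+1}:=C_H$.*

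The proof is in Appendix A.2. Since $V_{\rm Target}(\hat\pi)\le\overline V(\hat\pi)\le\overline V(\pi)$, both inequalities bound the regret of $\hat\pi$. For $\kappa=1$ and $N=H$, they give small regret from polynomially many subjects. For $\kappa>1$, fewer blocks mean less bias but a larger $C_N$. The next result shows that this trade-off binds every learner.

For $l<1<u$, let
$$\zeta=\frac{\min\{1-1/u,\ 1/l-1\}}{1/l-1/u}.$$
Under (3), $\zeta=1/2$.

**Theorem 2** (Compounding is unavoidable.) *Let $l<1<u$. Let $g,N,m$ be positive integers with $\theta:=2^{-g}\le\zeta/2$ and $H\ge2g+1+(N-1)m$. There is a class of $1/\theta$ models for a randomized trial with the following properties.*

1. *There are $O(2^NH/\theta)$ states, $Y$ depends only on the final state, and every policy has $C_H\le2^{N+1}\kappa^2H/\theta^2$.*
2. *For every learner, some model in the class and some training law satisfying (2) give expected regret at least $(1-2\theta-n2^{-m})B_N$.*

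The proof is in Appendix A.3. The two theorems meet exactly, which is our main result.

**Theorem 3** (Exact minimax regret.) *Fix $l<1<u$. Let $H\to\infty$ with $C/H\to\infty$, $K\to\infty$ and $C\ln K=2^{o(H)}$.*

1. *If $n=\lfloor2^{\alpha H}\rfloor$, where $\alpha>0$ and $1/\alpha$ is not an integer, then $\mathrm{Reg}_n(H,C,K)\to B_{\lceil1/\alpha\rceil}$. The learner of Definition 3 attains this limit.*
2. *If $n=2^{o(H)}$, then $\mathrm{Reg}_n(H,C,K)\to1$.*

The proof is in Appendix A.4. The theorem has three consequences.

(i) An identification analysis, which assumes unlimited data, reports the horizon-free regret $B_1$. Reaching that value takes about $2^H$ subjects.

(ii) Additional data can be worthless over an exponentially wide range. Trials with $2^{0.51H}$ and $2^{0.99H}$ subjects have the same limiting regret.

(iii) Minimizing a worst-case value, the principle proposed in [1], is asymptotically minimax for regret once the uncertainty set is chosen as in (4).

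### 3.4 The Role of Coverage and of the Behavior Policy

Theorem 3 holds the bias fixed. We now allow weak selection, polynomial sample sizes, and coverage coefficients far below $H$.

**Theorem 4** (Minimax rates.) *Assume (3) with $\gamma:=\ln\Gamma\in(0,1]$. There is an absolute constant $c$ such that the following holds whenever $H,C,K\ge c$ and $n\ge(HC\ln K/\gamma)^c$.*

1. *If $C\ge c\ln n$, then* $\ \mathrm{Reg}_n\asymp\min\big\{1,\ \gamma\sqrt{\min\{C,\lceil H/\ln n\rceil\}}\big\}$.
2. $\mathrm{Reg}^{\rm unk}_n\asymp\min\big\{1,\ \gamma\sqrt{\min\{C,H\}}\big\}$. *The lower bound holds even if $\mathbb P_{\rm Train}$ is known exactly and all treatment probabilities lie in $[1/5,4/5]$.*

*The implied constants are absolute.*

The proof is in Appendix A.5. Without selection, the behavior policy can be recovered from the data. Under selection it cannot, and a method that ignores the known randomization probabilities can lose a factor of order $\sqrt H$ in large samples.

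## 4 Optimizing Sequential Policies

The learner of Definition 3 enumerates $\mathcal M$. Here we give a dynamic program that needs no model class. We consider a randomized trial with $|\mathcal X|=d$ and $Y=y(X_{H+1})$.

### 4.1 Worst-Case Value of One Block

Cut the horizon into $N=\lceil H/m\rceil$ blocks of length at most $m$. Each block has at most $Z=d(2d)^m$ paths, which we write as $(x,\omega)$ with first state $x$. Let $\hat q_j(x,\omega)$ be the empirical frequency of a path in block $j$. With $\varepsilon=2\ln(2NZ/\beta)/(\eta n)$, bound its target probability by
$$\mu_j^-=\frac{l(\hat q_j-\varepsilon)_+}{1+\eta},\qquad\mu_j^+=u\big((1+\eta)\hat q_j+\varepsilon\big).$$
Given a function $U_{j+1}$ of the last state of $\omega$, define
$$J_j(x,\lambda)=\min_\pi\sum_\omega w^\pi(x,\omega)\Big[\mu_j^+(x,\omega)\,(U_{j+1}-\lambda)_+-\mu_j^-(x,\omega)\,(\lambda-U_{j+1})_+\Big].$$
The minimum runs over rules that may use the history within the block. The sum is at most $0$ exactly when every self-normalized average of $U_{j+1}$ with weights between $w^\pi\mu^-_j$ and $w^\pi\mu^+_j$ is at most $\lambda$. Backward induction on the tree of paths computes the global minimum.

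### 4.2 Blockwise Minimax Value Iteration

**Algorithm 1.**

1. Set $U_{N+1}=y$.
2. For $j=N,\dots,2$ and each $x$, let $U_j(x)$ be the smallest $\lambda\in[0,1]$ with $J_j(x,\lambda)\le0$. Store the minimizing rule.
3. Let $\overline U$ be the minimum of $\lambda+\sum_xJ_1(x,\lambda)$ over the values $\lambda$ taken by $U_2$. Store the minimizing rule.
4. Return $\overline U$ and the policy $\hat\pi$ that runs the stored rules in turn.

The function $J_j(x,\cdot)$ is continuous and nonincreasing, and $J_j(x,1)\le0$. Step 2 is therefore a bisection, whose exponentially small error we ignore. The running time is polynomial in $n$, $H$ and $Z$.

**Theorem 5** (Analysis of Algorithm 1.) *With probability at least $1-\beta$, for every policy $\pi$,*
$$V_{\rm Target}(\hat\pi)\le\overline U\le V_{\rm Target}(\pi)+B_N+6N\kappa^4\big(\eta+2^mZ\,C_H(\pi)\,\varepsilon\big).$$

The proof is in Appendix A.6. For $\gamma=\ln\kappa\in(0,1]$, take $\eta=\gamma/H$ and $m=\lfloor\ln n/(2\ln4d)\rfloor$, so that $2^mZ\le d\sqrt n$. The algorithm then runs in polynomial time. Once $n$ exceeds a polynomial in $d,H,C,1/\gamma$ and $\ln(1/\beta)$, its regret is $O\big(\gamma\sqrt{\lceil H\ln(4d)/\ln n\rceil}\big)$. This is within a factor $O(\sqrt{\ln4d})$ of the horizon term in Theorem 4.

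## 5 Conclusion

In the worst case, selection that acts once on each subject acts about $H/\log_2n$ times on a learned policy. We found the resulting minimax regret exactly for exponential sample sizes and up to constants for polynomial ones. The guarantees assume a correct Markov model and known bounds $l,u$, and we have not tested the algorithms on data. Two questions remain open: the rate for coverage below $\ln n$, and whether polynomial-time learners must lose the factor $\sqrt{\ln d}$.

## A Mathematical Appendix

We use throughout that $\mathrm{TV}(P,P')=\mathbb E_P(1-P'/P)_+$, and that this distance bounds the difference between the means of $Y$.

### A.1 Proof of Proposition 1

By induction, each $G_k$ is convex, nonincreasing and nonnegative, with $G_k(0)=1$. By convexity, spreading $\xi$ to the endpoints of its allowed interval, while keeping its mean, does not decrease the objective. The objective is then continuous in $r\in[\kappa^{-2},1]$, so the suprema are attained. In particular $B_1=\frac{\kappa}{\kappa+1}(1-1/\kappa)=\delta$.

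**The optimal tree.** The maximizers define two laws $P,P'$ on $\{+,-\}^N$. For a prefix $\sigma$, let $z_\sigma=P'(\sigma)/P(\sigma)$. Put $r_\emptyset=1/\kappa$. For nonempty $\sigma$, let $r_\sigma$ attain $G_{N-|\sigma|}(z_\sigma)$. Draw the next sign so that its likelihood ratio $\xi$ is $\kappa^2r_\sigma$ for $+$ and $r_\sigma$ for $-$. On prefixes of probability zero, define $z_\sigma$ as the product of these ratios. Then $\mathrm{TV}(P,P')=B_N$.

**Upper bound.** The variable $\ln\xi$ ranges over an interval of length $2\ln\kappa$, and $\mathbb E\xi=1$. Hoeffding's lemma gives $\mathbb E[-\ln\xi]\le(\ln\kappa)^2/2$. The chain rule and Pinsker's inequality give $B_N\le\frac12\sqrt N\ln\kappa$.

**Lower bound.** Take $r_\sigma=1/\kappa$ for all $\sigma$. The signs are then independent, with mean $-\delta$ under $P$ and $\delta$ under $P'$. Call the resulting distance $b_N\le B_N$. The Bhattacharyya bound gives $b_N\ge1-(1-\delta^2)^{N/2}\to1$.

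For $N=2k+1$, $b_N$ is at least the mean of the majority of $N$ signs with mean $\delta$. As a function of the mean $t$, this quantity vanishes at $0$. For $0\le t\le N^{-1/2}$, Wallis' inequality bounds its derivative by
$$N\binom{2k}{k}4^{-k}(1-t^2)^k\ge\sqrt{2N/(\pi e)} .$$
Integrating, and discarding one sign when $N$ is even, yields
$$b_N\ge\tfrac13\min\{1,\delta\sqrt N\}.\tag{7}$$

**Strict growth.** For $z\in(\kappa^{-2},\kappa^2)$, the choice $r=1/(\kappa\sqrt z)$ puts $z\xi$ on both sides of $1$, so $G_1(z)>G_0(z)$. In the optimal tree, each $\xi$ lies in $(\kappa^{-2},1]$ with positive probability, and in $[1,\kappa^2)$ with positive probability. The running ratio therefore stays in $(\kappa^{-2},\kappa^2)$ with positive probability. Hence $B_{N+1}\ge\mathbb E_PG_1(z_\sigma)>\mathbb E_PG_0(z_\sigma)=B_N$. ∎

### A.2 Proof of Theorem 1

We first show that the recursion tolerates errors, measured under only one of the two laws.

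**Lemma 1** (Approximate compounding.) *Let $P,P'$ be laws of $(\omega_1,\dots,\omega_N)$. Suppose $\omega_j$ is drawn from $p_j(\cdot\mid x_j)$ and $p_j'(\cdot\mid x_j)$ respectively, where $x_j$ is a function of the earlier pieces. Suppose that for each $j$ and each $x$ of positive $P$-probability there are a number $c\ge0$, equal to $1$ if $j=1$, and a function $\rho$ with values in $[1/\kappa,\kappa]$, such that*
$$\sum_\omega\big|c\,p'_j(\omega\mid x)-\rho(\omega)p_j(\omega\mid x)\big|\le\Delta_j(x).$$
*Then $\mathrm{TV}(P,P')\le B_N+\kappa^3\sum_j\mathbb E_P\Delta_j(x_j)$.*

*Proof.* Fix $j$ and $x$, and drop them from the notation. Let $\xi=p'/p$ and $\bar\rho=\sum\rho p$, so that $|c-\bar\rho|\le\Delta$.

If $j\ge2$, let $\tilde\xi=\rho/\bar\rho$. Then $\sum|p'-\tilde\xi p|\le2\Delta/\bar\rho\le2\kappa\Delta$.

If $j=1$, obtain a variable $\tilde\xi\in[1/\kappa,\kappa]$ of mean one by truncating $\rho$, from above if $\bar\rho>1$ and from below otherwise. This changes $\rho$ by $|\bar\rho-1|$ in $L^1(p)$, so $\sum|p'-\tilde\xi p|\le2\Delta$.

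In both cases $\tilde\xi$ is admissible in Definition 2, $\tilde\xi\ge\kappa^{-2}$, and $\mathbb E_p(\tilde\xi-\xi)_+\le\kappa\Delta$. If $\xi<\tilde\xi$, convexity and $G_k(0)=1$ give $G_k(z\xi)\le(\xi/\tilde\xi)G_k(z\tilde\xi)+1-\xi/\tilde\xi$. Together with monotonicity, this shows that always
$$G_k(z\xi)\le G_k(z\tilde\xi)+\kappa^2(\tilde\xi-\xi)_+ .$$
Let $z_j$ be the likelihood ratio of the first $j$ pieces. For $j\ge2$ we obtain
$$\mathbb E_PG_{N-j}(z_j)\le\mathbb E_PG_{N-j+1}(z_{j-1})+\kappa^3\,\mathbb E_P\Delta_j .$$
Likewise $\mathbb E_PG_{N-1}(z_1)\le B_N+\kappa^3\Delta_1$. Since $\mathrm{TV}(P,P')=\mathbb E_PG_0(z_N)$, the claim follows. ∎

**Step 1: the uncertainty set.** Write $Q=\mathbb P_{\rm Train}$. For any event $E$,
$$\mathbb E\,e^{\pm\eta n\hat Q(E)}\le\exp\big(nQ(E)(e^{\pm\eta}-1)\big).$$
We use $e^\eta-1\le\eta+\eta^2$ and $1-e^{-\eta}\ge\eta/(1+\eta)$. By Markov's inequality and a union bound, with probability at least $1-\beta$ all test events satisfy
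$$\hat Q(E)\le(1+\eta)Q(E)+\varepsilon,\qquad Q(E)\le(1+\eta)\hat Q(E)+\varepsilon.$$
By (2), $M^*\in\hat{\mathcal M}$, which proves the first inequality in (5).

Fix $M\in\hat{\mathcal M}$, and let $\mu=P^b_{M^*}$ and $\mu'=P^b_M$. Chaining (4) on the events $\{\mu'>\kappa'\mu\}$ and $\{\mu>\kappa'\mu'\}$ gives
$$\sum(\mu'-\kappa'\mu)_+\le3u\varepsilon,\qquad\sum(\mu-\kappa'\mu')_+\le3u\varepsilon.\tag{8}$$
These inequalities pass to all marginals.

For any nonnegative pair satisfying (8), let $\rho$ be $\mu'/\mu$ clipped to $[1/\kappa,\kappa]$. Checking the cases $\mu'>\kappa\mu$ and $\mu'<\mu/\kappa$, and using $\kappa'-\kappa\le3\kappa\eta$, we find
$$|\mu'-\rho\mu|\le3\kappa\eta\,\mu+\chi,\qquad\chi:=(\mu'-\kappa'\mu)_++(\mu-\kappa'\mu')_+,\qquad\sum\chi\le6u\varepsilon.\tag{9}$$

**Step 2: proof of (5).** Take cuts that attain $C_N(\pi)$. We apply Lemma 1 to $P^\pi_{M^*}$ and $P^\pi_M$, with the blocks as pieces. For $j\ge2$, let $\mu,\mu'$ be the behavior laws of block $j$ in the two models. Because the behavior policy is common to both,
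$$\frac{w^\pi\mu(x,\cdot)}{d^b_{t_j}(x)}=p_j(\cdot\mid x),\qquad\frac{w^\pi\mu'(x,\cdot)}{d^b_{t_j}(x)}=c\,p'_j(\cdot\mid x),$$
where $c$ is the ratio of the two behavior probabilities of $x$. By (9), we may take
$$\Delta_j(x)=3\kappa\eta+\frac1{d^b_{t_j}(x)}\sum_\omega w^\pi\chi(x,\omega).$$
Its mean under $d^\pi_{t_j}$ is at most $3\kappa\eta+6uC_N(\pi)\varepsilon$. For $j=1$, we include $X_1$ in the piece and do not condition, so the same bound holds with $c=1$. Since $u\le\kappa$, Lemma 1 gives (5).

If the behavior policy is unknown, use the $H+1$ pieces $(X_1,T_1),\dots,(X_H,T_H),X_{H+1}$. Apply (9) to the law of $X_1$ and to the laws of $(X_t,T_t,X_{t+1})$, now conditioning on $(X_t,T_t)$. The next treatment is drawn from $\pi$ in both models and sums out. Each $\mathbb E\Delta_j$ is at most $3\kappa\eta+6uC_H(\pi)\varepsilon$.

**Step 3: proof of (6).** Let $\mu,\mu'$ again be the behavior laws of the whole trajectory. For $0\le p\le q$,
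$$(\sqrt q-\sqrt p)^2\le2(q-\kappa'p)_++2(\sqrt{\kappa'}-1)^2p.$$
Hence (8) gives $1-\sum\sqrt{\mu\mu'}\le(\sqrt{\kappa'}-1)^2+6u\varepsilon$.

Let $h_0$ and $h_t(x,a)$ be the quantities $1-\sum\sqrt{pp'}$ for the two initial laws and for the two transition kernels at stage $t$. Let $z_t$ be the likelihood ratio just before the corresponding draw. That draw multiplies the conditional mean of the square root of the ratio by $1-h_t$, and a treatment draw multiplies it by at most $1$. Therefore
$$\sum_t\mathbb E_\mu[\sqrt{z_t}\,h_t]\le1-\sum\sqrt{\mu\mu'}.$$
By (8), $\mu\big(z_t<1/(2\kappa')\big)\le6u\varepsilon$. For $\kappa\le e$, it follows that
$$\sum_t\mathbb E_\mu h_t=O\big((\ln\kappa+\eta)^2+H\varepsilon\big).$$
Under $P^\pi_{M^*}$, this sum is larger by a factor of at most $C_H(\pi)$.

Now let $f(z)=(1-\sqrt z)_+^2$. For all $z,\xi\ge0$,
$$f(z\xi)\le f(z)+(\sqrt z-z)_+(1-\xi)+(1-\sqrt\xi)^2 .$$
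For $z>1$, this follows from $f(z\xi)\le f(\xi)$. For $z\le1$, both sides agree to first order at $\xi=1$, and the right side has the larger second derivative.

The likelihood ratio $\xi$ of one draw satisfies $\mathbb E\xi\le1$ and $(1-\mathbb E\xi)+\mathbb E(1-\sqrt\xi)^2=2h_t$. So the final ratio $z=P^\pi_M/P^\pi_{M^*}$ satisfies $\mathbb Ef(z)\le2\sum_t\mathbb Eh_t$ under $P^\pi_{M^*}$. Finally, $\mathrm{TV}=\mathbb E(1-z)_+\le2\sqrt{\mathbb Ef(z)}$, which gives (6). ∎

### A.3 Proof of Theorem 2

The optimal policy will pass through $N$ random draws, spaced $m$ stages apart. Trial subjects reach every draw, but almost none of them passes through two. Selection can therefore hide all the draws at once.

**Step 1: the models.** Take $P,P',r_\sigma,z_\sigma$ from the optimal tree of Appendix A.1. Let $K=1/\theta$. Call $s_j=2g+1+(j-1)m$, $j\le N$, the *draw times*, and let $I=\{s_1,s_1+1,\dots,s_N\}$. For $k\le K$, model $M_k$ is as follows.

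- A subject who starts at the *root* must receive treatment $1$ at each of the first $g$ stages. Otherwise the subject enters an absorbing failure state with $Y=1$. The next $g$ treatments encode an *arm* $i\le K$, and the subject then enters the *line state* $(i,\emptyset)$.
- In a line state $(i,\sigma)$, $|\sigma|<N$, treatment $0$ leads to failure. Treatment $1$ keeps the state, except at a draw time, when it appends a sign to $\sigma$. The sign follows $P'(\cdot\mid\sigma)$ if $i=k$ and $P(\cdot\mid\sigma)$ otherwise.
- States $(i,\sigma)$ with $|\sigma|=N$ are absorbing, with $Y=\mathbb 1\{z_\sigma<1\}$.
- For each arm $i$, each $t\in I$ and each $\sigma$ whose length is the number of draw times before $t$, there is a *waiting state*. It ignores treatments and becomes $(i,\sigma)$ at time $t$. Its initial probability is $e_0\nu(\sigma)\lambda_\sigma$ if $i=k$, and $e_0\nu(\sigma)$ otherwise, where
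$$e_0=\frac{\theta}{\kappa K|I|},\qquad\nu(\sigma)=2^{-|\sigma|},\qquad\lambda_\sigma=\frac1{\kappa r_\sigma}\in[1/\kappa,\kappa].$$

The root receives the remaining initial mass. This mass is at least $1-\theta$ and does not depend on $k$.

Under the behavior policy, each reachable state–action pair on a line, or on the way from the root to a line, has probability at least $\theta^22^{-N}/(\kappa^2H)$. The coverage ratio of a waiting or absorbing state is at most the larger of $1$ and the ratios of the pairs that feed it. Its own treatment adds a factor $2$. This proves property 1.

**Step 2: the training laws.** Write $P_k=P^b_{M_k}$, and split the trajectories into three sets.

- $A$ contains those that start at the root and fail in the first $g$ stages. All $P_k$ agree on $A$, and $P_k(A)\ge1-2\theta\ge1-\zeta$.
- $L$ contains those with at least two draws. A second draw requires $m$ further treatments equal to $1$, so $P_k(L)\le2^{-m}$.
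- $F$ contains the rest.

A trajectory in $F$ belongs to one arm $i$, and it has the same probability in all models other than $M_i$. Its likelihood ratio between $M_i$ and these models is $\lambda_\sigma$ if it has no draw, where $\sigma$ is its entry state and $\lambda_\emptyset=1$. With one draw, the ratio is $\lambda_\sigma r_\sigma=1/\kappa$ or $\lambda_\sigma\kappa^2r_\sigma=\kappa$. So the ratio always lies in $[1/\kappa,\kappa]$.

Define
$$Q_k=\frac1u\max_{k'}P_{k'}\ \text{ on }F,\qquad Q_k=P_k\ \text{ on }L,\qquad Q_k=c_0P_k\ \text{ on }A,$$
where $c_0$ makes the total mass one. By symmetry, $c_0$ does not depend on $k$. Condition (2) holds on $F$ and on $L$. With $a=1-1/u$ and $b=1/l-1$,
$$(c_0-1)P_k(A)=P_k(F)-Q_k(F)\in[-b\zeta,\ a\zeta].$$
Since $\zeta/(1-\zeta)=\min\{a/b,b/a\}$, we get $c_0\in[1-a,1+b]=[1/u,1/l]$. Thus (2) also holds on $A$. The laws $Q_k$ coincide outside $L$.

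**Step 3: the regret.** Failure gives the worst outcome, so it is always optimal to continue on a line. For a subject at the root, continuing on arm $k$ has value $P'(z_\sigma<1)$. Every choice other than arm $k$ has value at least $P(z_\sigma<1)$. The difference is $B_N$.

Let $q_k$ be the probability that the learned policy leads from the root to arm $k$. It is a function of the policy alone, and $\sum_kq_k\le1$. The regret in $M_k$ is at least $(1-\theta)(1-q_k)B_N$. The sample meets $L$ with probability at most $n2^{-m}$, and outside this event its law does not depend on $k$. Hence
$$\frac1K\sum_k\mathbb E_{Q_k}q_k\le\theta+n2^{-m},$$
which proves property 2. ∎

### A.4 Proof of Theorem 3

Let $N=\lceil1/\alpha\rceil$, so that $N-1<1/\alpha<N$.

For the upper bound, apply (5) to an optimal policy with $\eta=\beta=1/H$. By (1), $C_N\varepsilon\le2^{H/N-\alpha H+o(H)}\to0$. The expected regret is therefore at most $B_N+o(1)$.

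For the lower bound, fix $\theta$ and apply Theorem 2. Take $m=\lfloor(H-2g-1)/(N-1)\rfloor$ if $N\ge2$, and $m=n$ if $N=1$. Then $n2^{-m}\to0$. For large $H$ the instance is admissible, since $C/H\to\infty$ and $K\to\infty$. Thus $\liminf\mathrm{Reg}_n\ge(1-2\theta)B_N$, and we let $\theta\to0$.

If $n=2^{o(H)}$, this lower bound holds for every fixed $N$, and $B_N\to1$. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** Take $\eta=\beta=\gamma/H$. For $c$ large enough, the condition on $n$ gives $H\varepsilon\le\gamma^2$ and $HC\sqrt n\,\varepsilon\le\gamma$. Inequality (6) then gives regret $O(\gamma\sqrt C)$ in both settings.

In a randomized trial, use (5) with $N=\lceil H/\lfloor\frac12\log_2n\rfloor\rceil$. By (1), $C_N\le C\sqrt n$, so the regret is $B_N+O(\gamma)=O(\gamma\sqrt N)$. For an unknown behavior policy, the version with $N=H+1$ gives $O(\gamma\sqrt H)$.

**Changes common to both lower bounds.** We modify the construction of Appendix A.3. Take $\theta=1/8$, use the tree with all $r_\sigma=1/\kappa$, and let $\nu=P'$. Set $Y=1$ for every trajectory that visits a waiting state.

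The value gap is now $b_N$. Let $\pi_k$ lead from the root to arm $k$, continue on that line, and give treatment $0$ on all other lines. This policy is optimal in $M_k$. In both variants below, it visits each line state $(i,\sigma)$ with probability at most $2P'(\sigma)$ at any time. Indeed, on arm $k$ all draws follow $P'$ and entrants arrive with total weight at most $\theta P'(\sigma)$. On the other arms, subjects arrive with $\sigma\sim P'$ and leave at once.

**Lower bound for part 1.** We reduce the coverage coefficient by reusing subjects. For $j<N$ and $0\le v<m$, call time $s_j+1+v$ *level $v$ of segment $j$*. At a level $v\ge2$ of a segment $j\le N-2$, treatment $0$ no longer causes failure. It leads to a waiting state of the same arm for level $v-2$ of segment $j+1$, with a fresh $\sigma\sim P'$ in every model.

Let $I$ consist of $s_1$, all of segment $1$, and levels $0$, $m-2$ and $m-1$ of every segment. Then $|I|\le m+3N$.

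We claim that every line state has behavior probability at least $e_0P'(\sigma)$ at the times when it can occur. At times in $I$, this holds by construction. At any other time, the state receives half the mass of the same state one level lower. It also receives a share $P'(\sigma)/2$ of the arm's total mass two levels higher in the preceding segment. Induction on time proves the claim. Hence $C_H(\pi_k)=O(1/e_0)=O(m+N)$.

After a draw, a subject's level starts at $0$ and moves by $+1$ or $-2$ with equal probability, until absorption. Another draw requires reaching $m$. Since $(3/2)^{\text{level}}$ is a supermartingale, $P_k(L)\le(2/3)^m$. The new transitions are the same in all models, so Steps 2 and 3 of Appendix A.3 apply with this bound on $P_k(L)$.

Choose $m=\lceil\log_{3/2}(8n)\rceil$. The regret is then at least $b_N/2$. Take $N=\min\{\lfloor C/c'\rfloor,\ 1+\lfloor(H-7)/m\rfloor\}$ for a large absolute constant $c'$. The instance is admissible because $C\ge c\ln n$, and (7) gives the claim.

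**Lower bound for part 2.** Here we do not reuse subjects. Take $m=1$, and build $P,P'$ with $\sqrt\kappa$ in place of $\kappa$. Let $\lambda_\emptyset=1$, and otherwise let $\lambda_\sigma=\kappa^{\pm1/2}$ according to the last sign of $\sigma$.

In a line state $(i,\sigma)$, the behavior policy of $M_k$ gives treatment $1$ with probability $1/(3\lambda_\sigma)$ if $i=k$, and $1/3$ otherwise. Elsewhere it uses a fair coin. Since $\kappa\le e$, all treatment probabilities lie in $[1/5,4/5]$.

Consider the likelihood ratio, between $M_i$ and any other model, of a trajectory on arm $i$. On arrival at $(i,\sigma)$ it equals $\lambda_\sigma$. This holds at entry by construction. Treatment $1$ resets the ratio to $1$, and the next draw sets it to $\kappa^{\pm1/2}$. Treatment $0$ ends the line with ratio $1+\frac32(\lambda_\sigma-1)$. This lies between $1$ and $\lambda_\sigma^2$, because $1+\lambda_\sigma\ge3/2$.

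All ratios are thus in $[1/\kappa,\kappa]$, and we may merge $L$ into $F$ in Step 2. The training laws $Q_k$ are then identical. By Step 3, the regret is at least $b_N/2$, with $b_N$ computed for $\sqrt\kappa$. Also $C_H(\pi_k)=O(1/e_0)=O(N)$. Taking $N=\min\{\lfloor C/c'\rfloor,H-6\}$ and using (7) completes the proof. ∎

### A.6 Proof of Theorem 5

Let $\mu_j$ be the law of block $j$ under $\mathbb P$. Apply the concentration argument of Appendix A.2 to the at most $NZ$ paths. With probability at least $1-\beta$, we have $\mu_j^-\le\mu_j\le\mu_j^+$ for all $j$. Call these bounds the *box*.

**First inequality.** For any rule $\pi$ within block $j$, the sum in the definition of $J_j$ is the maximum of $\sum_\omega w^\pi\mu'(U_{j+1}-\lambda)$ over $\mu'$ in the box. At $\mu'=\mu_j$, this expression equals
$$d^b_{t_j}(x)\big(\mathbb E^\pi[U_{j+1}\mid X_{t_j}=x]-\lambda\big).$$
States with $d^b_{t_j}(x)=0$ are unreachable under every policy. Backward induction shows that, for $j\ge2$, $U_j$ bounds the true value of $\hat\pi$ from every reachable state. Summing the expression over $x$ in the first block gives $V_{\rm Target}(\hat\pi)\le\overline U$.

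**Second inequality.** Fix $\pi$. For $j\ge2$ and each $x$, choose $\mu'_j(x,\cdot)$ in the box to maximize
$$\frac{\sum_\omega w^\pi\mu'U_{j+1}}{\sum_\omega w^\pi\mu'}$$
among points with a positive denominator. The maximum $\lambda^*$ is attained at a vertex, and $J_j(x,\lambda^*)\le0$. So $U_j(x)\le\lambda^*$.

For $j=1$, choose $\mu_1'$ in the box to maximize $\sum w^\pi\mu'U_2$ subject to $\sum w^\pi\mu'=1$. The point $\mu_1$ is feasible. The dual objective in the multiplier $\lambda$ is convex, piecewise linear and bounded below, so it is minimized at a value of $U_2$. By linear programming duality, the maximum is at least $\overline U$.

Let $P'$ be the trajectory law whose block kernels are proportional to $w^\pi\mu'_j$. The preceding inequalities give $\overline U\le\mathbb E_{P'}Y$. Since $\mu_j^+\le\kappa'\mu_j^-+3u\varepsilon$ on every path, the pair $\mu_j,\mu'_j$ satisfies (8) with $Z\varepsilon$ in place of $\varepsilon$. Step 2 of Appendix A.2 uses only this fact and the proportionality of the kernels. With (1), it gives
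$$\mathrm{TV}(P^\pi_{M^*},P')\le B_N+6N\kappa^4\big(\eta+2^mZ\,C_H(\pi)\,\varepsilon\big).\qquad∎$$
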